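# The Last Iterate of Relatively Inexact Gradient Descent: Its Sharp Rate and the Dimension Needed to Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ steps of gradient descent on a smooth convex function when each gradient has relative error at most $\delta\in(0,1)$. Performance is the final squared gradient divided by either the initial objective gap or the objective decrease. For every constant normalized stepsize $0<h<2/(1+\delta)$, the worst case has order $N^{-\gamma}$, where $\gamma=\sqrt{1-\delta^2}$. An explicit multivariate Huber function attains this order in dimension $O(\ln N)$, and dimension $\Omega(\ln N)$ is necessary. The exponent alone needs far less room: the worst case in dimension $n=n(N)$ is $N^{-\gamma+o(1)}$ exactly when $n/\ln\ln N\to\infty$. For $n=\lfloor(\ln N)^a\rfloor$ with fixed $0<a<2/3$, it is $N^{-\gamma-\Theta(1/\sqrt n)}$. In fixed dimension the order is $1/N$, with a best constant that is doubly exponential in $n$. Implied constants depend on $h$ and $\delta$, and on $a$ where it appears.

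## 1 Introduction

An exact gradient step of stable length never increases the gradient norm of a smooth convex function. A relatively inexact step can, because it may turn away from the gradient. This paper measures how much of that increase can accumulate, and how many dimensions it requires.

Vernimmen and Glineur [2] bounded the performance of one inexact step. Zhao [1] showed that their intermediate-regime bound is attained by a quadratic-plus-Huber function, and that in the interior of this regime two dimensions are necessary. In his worked example the squared gradient grows by the factor $9/8$. He leaves the multistep problem open, because examples for single steps need not be compatible with one another.

For $N$ steps, Theorem 3.1 of [2] gives an $O(1/N)$ bound for the *smallest* squared gradient. With exact gradients, the same order holds for the last one [3]. We show that this extension fails for every $\delta>0$ and every stable constant stepsize, and we find the correct order. We then prove multistep counterparts of Zhao's dimension theorem, in which two thresholds appear, $\ln\ln N$ and $\ln N$.

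Vasin and Gasnikov [4] give a lower bound under relative errors for all linear-span methods. It concerns objective values, decays faster than $1/N$, and uses dimension $2(N+1)$. The effect of dimension on the last iterate has been studied for subgradient methods, where the loss at stake is logarithmic [5]. We know of no published result giving the rate or the thresholds proved here.

Our upper bound follows the performance-estimation approach [6, 7]. It averages interpolation inequalities with geometric weights, an idea related to Zames–Falb multipliers [8]. The main observation is a two-way link with packing on the sphere. About $\ln N$ almost orthogonal vectors produce a slow run. Conversely, the slack in the upper bound turns every slow run into about $\ln N$ nearly obtuse vectors. Almost orthogonal vectors were used earlier to reduce the dimension of convex counterexamples by Feldman [9].

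## 2 Problem and main results

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth, with attained minimum $f_*$. Fix
$$0<\delta<1,\qquad 0<h<\frac2{1+\delta},\qquad \gamma=\sqrt{1-\delta^2}.$$
A *run* is a sequence satisfying
$$x_{k+1}=x_k-\frac hLd_k,\qquad \|d_k-\nabla f(x_k)\|\le\delta\|\nabla f(x_k)\|\qquad(0\le k<N).\tag{1}$$
Larger stepsizes need not converge, even on a scalar quadratic. Define
$$W(N,n)=\sup\frac{\|\nabla f(x_N)\|^2}{L(f(x_0)-f_*)},\qquad W_{\rm dec}(N,n)=\sup\frac{\|\nabla f(x_N)\|^2}{L(f(x_0)-f(x_N))}.$$
The suprema range over functions and runs with $f(x_0)>f_*$. By (6) below, both denominators are positive and $W\le W_{\rm dec}$. Both quantities are nondecreasing in $n$. Dividing $f$ by $L$, we take $L=1$.

The letters $c,C$ denote positive constants that depend only on $(h,\delta)$ and may change between occurrences. The same dependence is allowed in $O(\cdot)$ and $\asymp$.

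**Theorem 2.1 (Sharp last-iterate rate).** For all $N,n\ge1$,
$$W(N,n)\le W_{\rm dec}(N,n)\le CN^{-\gamma}.$$
If $n\ge10+3\ln(N+1)$, then $W(N,n)\ge cN^{-\gamma}$.

**Theorem 2.2 (Dependence on the dimension).** The following statements hold for $W$ and for $W_{\rm dec}$. In (a) and (c), assume $N\ge C$ and write $\ell=\ln\ln N$.

(a) If $n\le c\ln N$, then $W(N,n)\le CN^{-\gamma-cn^{-2/3}}$.

(b) Fix $0<a<2/3$ and let $n=\lfloor(\ln N)^a\rfloor$. As $N\to\infty$,
$$W(N,n)=N^{-\gamma-\Theta(1/\sqrt n)},$$
with implied constants that also depend on $a$.

(c) If $C\ell\le n\le\sqrt{\ln N}$, then
$$cN^{-\gamma-C\sqrt{\ell/n}}\le W(N,n)\le CN^{-\gamma-c\sqrt{\ell/(n\ln(n/\ell))}}.$$
The lower bound holds for every $n\ge C\ell$.

(d) For all $N,n\ge1$, we have $c/N\le W(N,n)\le\exp(e^{Cn})/N$. If $n\ge C$, then $\sup_NN\,W(N,n)\ge\exp(e^{cn})$.

By (a), $N^\gamma W(N,n)\le C\exp(-c(\ln N)^{1/3})$ whenever $n\le c\ln N$. Logarithmic dimension is therefore necessary in Theorem 2.1. By (c) and monotonicity in $n$, a sequence of dimensions gives $W=N^{-\gamma+o(1)}$ if and only if $n/\ln\ln N\to\infty$. By (d), $W=N^{-1+o(1)}$ when $n\le c\ln\ln N$.

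### 2.1 The explicit function

For a closed convex set $\mathcal K$ containing $0$, put
$$f_{\mathcal K}(x)=\max_{g\in\mathcal K}\Big\{\langle g,x\rangle-\tfrac12\|g\|^2\Big\}.\tag{2}$$
The gradient of this convex function is the projection onto $\mathcal K$. Hence it is $1$-smooth, and its minimum is $f_{\mathcal K}(0)=0$.

The extremizer of [1] is the case in which $\mathcal K$ is a planar strip. For Theorem 2.1 we take, up to scale, the convex hull of $0$ and the spiral
$$e^{-\beta t}\big(u(t)-\beta u'(t)\big),\qquad\beta=\frac{\delta}{1+\gamma},$$
where $u$ is the curve of Section 3. The gradients of the run travel outward along this spiral.

## 3 The spherical curve and its low-dimensional copies

Each point of the spiral must have $u(t)$ as an outer normal of $\mathcal K$. The first lemma secures this for all pairs of parameters at once. Set $T=\pi^2/(4\sqrt2)$, so that $T>\pi/2$.

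**Lemma 3.1 (The curve).** For every integer $M\ge1$ there is a curve $u:[0,MT]\to\mathbb R^{9M}$ with $\|u\|=\|u'\|=1$, whose derivative is Lipschitz with an absolute constant, such that
$$\langle u(s),u(t)-\beta u'(t)\rangle\le e^{-\beta(s-t)}\qquad\text{for all }s,t\text{ and all }\beta\in[0,1].\tag{3}$$

*Proof.* For $0\le i\le M$, let $\chi_i(t)=\cos\frac{\pi(t-iT)}{2T}$ when $|t-iT|\le T$, and let $\chi_i(t)=0$ otherwise. The angle $\theta_i(t)=2^{-1/2}\int_{-\infty}^t\chi_i$ increases from $0$ to $\pi/2$. Define
$$u(t)=\bigotimes_{i=0}^M\big(\cos^2\theta_i(t),\ \sqrt2\cos\theta_i(t)\sin\theta_i(t),\ \sin^2\theta_i(t)\big).$$
Then
$$k(s,t):=\langle u(s),u(t)\rangle=\prod_i\cos^2\big(\theta_i(s)-\theta_i(t)\big).$$

On the *window* $[iT,(i+1)T]$ only factors $i$ and $i+1$ move, and $\|u'\|^2=\chi_i^2+\chi_{i+1}^2=1$. The derivative is continuous, and $u''$ is uniformly bounded inside the windows. On window $i$, the curve lies in the span of the nine basis tensors
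$$\mathbf e_3^{\otimes i}\otimes\mathbf e_a\otimes\mathbf e_b\otimes\mathbf e_1^{\otimes(M-1-i)},\qquad a,b\in\{1,2,3\}.\tag{4}$$
Thus it spans at most $9M$ dimensions.

Suppose $s\le t$. Since $u(t)\perp u'(t)$, the left side of (3) is at most
$$1+\beta\langle u(t)-u(s),u'(t)\rangle\le1+\beta(t-s)\le e^{\beta(t-s)}.$$

Suppose $\tau=s-t>0$. The left side of (3) is $k-\beta\partial_tk$. It vanishes if $k=0$, because $k$ is a square. Otherwise all the differences $\vartheta_i=\theta_i(s)-\theta_i(t)$ lie in $[0,\pi/2)$.

The unit vector $\chi=(\chi_i)_i$ has nonnegative entries and moves at speed $\pi/(2T)<1$. Therefore $\langle\chi(t),\chi(t')\rangle\ge\cos\min\{|t-t'|,\pi/2\}$. Put $\varphi(\tau)=\sin\min\{\tau,\pi/2\}$. The inequalities $\tan x\ge x$ and $\cos^2x\le e^{-x^2}$ on $[0,\pi/2)$ give
$$\partial_t\ln k=\sqrt2\sum_i\chi_i(t)\tan\vartheta_i\ge\int_t^s\langle\chi(t),\chi(t')\rangle\,dt'\ge\varphi(\tau),$$
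$$-\ln k\ge\sum_i\vartheta_i^2=\frac12\Big\|\int_t^s\chi\Big\|^2\ge\int_0^\tau\varphi.$$
Since $\beta\le1$ and $\varphi+\varphi'\ge1$,
$$k(1-\beta\partial_t\ln k)\le\exp(\ln k-\beta\partial_t\ln k)\le\exp\Big(-\beta\int_0^\tau(\varphi+\varphi')\Big)\le e^{-\beta\tau}.\qquad\square$$

**Lemma 3.2 (Compression).** Let $v_0,\dots,v_{M-1}\in\mathbb R^{n_0}$ be unit vectors with $|\langle v_i,v_l\rangle|\le\varepsilon/18$ for $i\ne l$, where $0\le\varepsilon\le1$. There is a curve $u:[0,MT]\to\mathbb R^{54n_0}$ with the norm and Lipschitz properties of Lemma 3.1 such that
$$\langle u(s),u(t)-(1-\varepsilon)\beta u'(t)\rangle\le\varepsilon+(1-\varepsilon)e^{-\beta(s-t)}\tag{5}$$
for all $s,t$ and all $\beta\in[0,1]$.

*Proof.* Number the tensors (4) from $0$, in the order of the first window that uses them. Two windows share a tensor only if their indices differ by at most two. Hence the tensors of one window lie among 27 consecutive numbers.

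Apply to the curve of Lemma 3.1 the linear map that sends tensor number $j$ to $\mathbf e_{j\bmod54}\otimes v_{\lfloor j/54\rfloor}$. This map is an isometry on the span of any 54 consecutive tensors. In particular, it preserves the norm and Lipschitz properties.

If the windows of $s$ and $t$ share a tensor, the inner products in (5) are unchanged. Then (5) is a convex combination of (3) and $k\le1$.

Otherwise the two windows use disjoint sets of tensors. The coefficient vectors of $u$ and $u'$ have $\ell_1$-norm at most $3$. The left side of (5) is therefore at most $2\cdot9\cdot\varepsilon/18=\varepsilon$. $\square$

## 4 A multistep upper-bound certificate

### 4.1 The elementary inequalities

We number a run backward. Put $X_j=x_{N-j}$, $g_j=\nabla f(X_j)$ and $F_j=f(X_j)-f(X_0)$.

By smoothness, a step with gradient $g$ and direction $d$ decreases $f$ by at least $\frac12(\|g\|^2-\|g-hd\|^2)$. Set $\rho=\frac12\big(1-(|1-h|+h\delta)^2\big)>0$. For $1\le j\le N$ we obtain
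$$F_j-F_{j-1}\ge\rho\|g_j\|^2,\qquad\|X_j-X_{j-1}\|\le2\|g_j\|,\qquad\|g_{j-1}\|\le3\|g_j\|.\tag{6}$$

We may assume $g_0\ne0$. Rescale $f$ to $\tau^2f(\cdot/\tau)$, translate, and add a constant, so that $\|g_0\|=1$, $X_0=g_0$ and $f(X_0)=1/2$. The decrease ratio is then $1/F_N$. By (6), $F_j\ge\rho/9$ for $j\ge1$.

Let $y_j=X_j-g_j$ and $\phi_j=f(X_j)-\frac12\|g_j\|^2$, so that $y_0=0$ and $\phi_0=0$. The standard inequality [7]
$$f(X_i)\ge f(X_j)+\langle g_j,X_i-X_j\rangle+\tfrac12\|g_i-g_j\|^2$$
reads $\phi_i\ge\phi_j+\langle g_j,y_i-y_j\rangle$.

With $r=\sqrt{(1-\delta)/(1+\delta)}$, define affine functions
$$\mathcal A_0(y)=\langle g_0,y\rangle,\qquad\mathcal A_j(y)=r\mathcal A_{j-1}(y)+(1-r)\big(\phi_j+\langle g_j,y-y_j\rangle\big).$$
Write $\mathcal A_j(y)=\langle b_j,y\rangle-s_j$. Averaging the inequalities gives
$$\mathcal A_j(y_i)\le\phi_i\quad\text{for all }i,j.\tag{7}$$
The case $i=0$ shows that $s_j\ge0$.

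### 4.2 The identity

Define
$$V_j=\mathcal A_j(X_j)-\frac12\Big(1+\frac{h\gamma}{1-r}\Big)\|b_j\|^2,\qquad Z_j=X_j-\frac h{1-r}b_j,\qquad D_j=V_{j+1}-V_j.$$
For fixed $j<N$, abbreviate $g=g_{j+1}$, $d=(X_{j+1}-X_j)/h$, $b=b_j$ and $\Delta=g-b$. Put
$$\zeta_j=d-g+(1+\gamma)b,\qquad Q=\phi_{j+1}-\mathcal A_j(y_{j+1}),\qquad Q_e=\delta^2\|g\|^2-\|d-g\|^2.$$
The slacks $Q$ and $Q_e$ are nonnegative by (7) and (1). Since $b_{j+1}=b+(1-r)\Delta$,
$$Z_{j+1}-Z_j=h(\zeta_j-\gamma b_j).\tag{8}$$

**Lemma 4.1 (Certificate).**
$$D_j=(1-r)Q+\frac{h}{2(1+\gamma)}\big(Q_e+\|\zeta_j\|^2\big)+\frac\delta2\Big(\frac2{1+\delta}-h\Big)\|\Delta\|^2.\tag{9}$$

*Proof.* We have $\mathcal A_{j+1}(y_{j+1})=\mathcal A_j(y_{j+1})+(1-r)Q$. Hence
$$\mathcal A_{j+1}(X_{j+1})-\mathcal A_j(X_j)=(1-r)Q+h\langle b,d\rangle+(1-r)\langle\Delta,b+\Delta\rangle.$$
Expanding $\|b_{j+1}\|^2-\|b\|^2$ gives
$$D_j=(1-r)Q+h\langle b,d-\gamma\Delta\rangle+\tfrac12\big(1-r^2-h\gamma(1-r)\big)\|\Delta\|^2.$$
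Using $\delta^2=(1-\gamma)(1+\gamma)$, we also find
$$\frac{Q_e+\|\zeta_j\|^2}{2(1+\gamma)}=\langle b,d-\gamma\Delta\rangle+\frac{1-\gamma}2\|\Delta\|^2.$$
Eliminating $\langle b,d-\gamma\Delta\rangle$ leaves $\frac12\big(1-r^2-h(1-\gamma r)\big)$ as the coefficient of $\|\Delta\|^2$. Finally, $1-r^2=2\delta/(1+\delta)$ and $1-\gamma r=\delta$. $\square$

The last coefficient in (9) is positive exactly in our range of stepsizes.

**Lemma 4.2 (Size estimates).** For $0\le j<N$,
$$\|g_{j+1}\|^2+\|b_j\|^2+\|b_{j+1}\|^2+\|Z_{j+1}-Z_j\|^2\le CD_j.\tag{10}$$
There is an integer $J\ge1$, depending only on $(h,\delta)$, with the following property. If $J\le l\le N$ and $0\le j\le l$, then
$$1\le V_l\le CF_l,\qquad\|b_j\|^2\le CV_l,\qquad\langle b_j,Z_l\rangle\le s_j+CV_l,\qquad\|Z_J\|^2\le CV_J.\tag{11}$$

*Proof.* By (9), each of $Q$, $\|\zeta_j\|^2$ and $\|\Delta\|^2$ is at most $CD_j$. The definition of $\zeta_j$ and (1) give $(1+\gamma-\delta)\|g\|\le\|\zeta_j\|+2\|\Delta\|$. Together with (8), this proves (10).

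Next, $\mathcal A_{j+1}(y_{j+1})=\phi_{j+1}-rQ$ implies
$$f(X_{j+1})-V_{j+1}=rQ+\tfrac12\|g-b_{j+1}\|^2+\frac{h\gamma}{2(1-r)}\|b_{j+1}\|^2\in[0,CD_j].\tag{12}$$

For $j\ge1$, convexity, (6) and Cauchy–Schwarz give
$$F_j^2\le\|g_j\|^2\|X_j-X_0\|^2\le4jF_j\|g_j\|^2/\rho.$$
Thus $\|g_j\|^2\ge c/j$, and (10) yields $V_l\ge V_0+c\sum_{j=1}^l1/j$. Since $V_0$ depends only on $(h,\delta)$, we can choose $J$ so that $V_l\ge1$ for $l\ge J$.

For such $l$, we have $\sum_{j<l}D_j=V_l-V_0\le CV_l$. By (10) and (12), the numbers $\|b_j\|^2$, $\|g_l\|^2$ and $\phi_l$ are at most $CV_l$. Also $V_l\le F_l+\frac12\le CF_l$. By (7),
$$\langle b_j,Z_l\rangle\le s_j+\phi_l+\Big\langle b_j,\,g_l-\frac h{1-r}b_l\Big\rangle\le s_j+CV_l.$$
The bound on $Z_J$ follows by summing the first $J$ increments in (10). $\square$

### 4.3 A monotone quantity

Let $p=1+1/\gamma>2$ and $R_j=\|Z_j\|$. For $J\le j<N$, put
$$t_j=\frac{D_j}{V_j},\qquad e_j=\zeta_j-\frac{2\gamma V_j}{R_j^2}Z_j,\qquad\mathcal E_j=D_j+s_j+\frac{R_j^2\|e_j\|^2}{V_j},$$
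with $e_j=0$ if $Z_j=0$. For a constant $A\ge1$ chosen below, define
$$S_j=R_j^2+AV_j,\qquad\Psi_j=S_j/V_j^p,\qquad H_j=S_j/V_j^2.$$

**Lemma 4.3 (Monotonicity).** For a suitable $A=A(h,\delta)$, we have $\Psi_J,H_J\le C$. Moreover, for $J\le j<N$,
$$\Psi_{j+1}+\frac{c\,\mathcal E_j}{V_{j+1}^p}\le\frac{1+pt_j}{(1+t_j)^p}\Psi_j\le\Psi_j,\qquad H_{j+1}\le pH_j,\qquad D_jH_j\ge c.\tag{13}$$

*Proof.* The initial bounds follow from (11). By (10), $\langle b_j,Z_j\rangle=V_j+s_j+O(D_j)$. Hence (8) gives
$$R_{j+1}^2-R_j^2=2h\langle Z_j,\zeta_j\rangle-2h\gamma(V_j+s_j)+O(D_j).\tag{14}$$
Expanding $\|e_j\|^2$ shows that
$$2\langle Z_j,\zeta_j\rangle-2\gamma V_j\le\frac{R_j^2}{2\gamma V_j}\big(\|\zeta_j\|^2-\|e_j\|^2\big),$$
with equality unless $Z_j=0$. By (9), $h\|\zeta_j\|^2\le2(1+\gamma)D_j$. For some constant $A_0\ge0$ we therefore have
$$R_{j+1}^2+2h\gamma s_j+\frac{hR_j^2\|e_j\|^2}{2\gamma V_j}\le(1+pt_j)R_j^2+A_0D_j.$$
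Take $A=A_0+1$. Since $(p-1)A-A_0\ge1$, it follows that $S_{j+1}+c\,\mathcal E_j\le(1+pt_j)S_j$. Dividing by $V_{j+1}^p$ or by $V_{j+1}^2$ gives the first two claims in (13).

For the third, (10) and (11) give
$$V_j\le\langle b_j,X_j\rangle\le\|b_j\|(R_j+C\|b_j\|)\le C\sqrt{D_jS_j}.\qquad\square$$

*Proof of the upper bound in Theorem 2.1.* If $N<2J$, the bound $F_N\ge\rho/9$ suffices. Otherwise let $K$ maximize $H_j$ over $J\le j<N$. Summing $D_jH_j\ge c$ gives $V_NH_K\ge cN$. Since $\Psi_K=H_KV_K^{2-p}$ and $V_K\le V_N\le CF_N$,
$$H_K\ge cN/F_N,\qquad\Psi_K\ge cNF_N^{-1/\gamma}.\tag{15}$$
But $\Psi_K\le\Psi_J\le C$, so $F_N\ge cN^\gamma$. $\square$

## 5 Verification of the construction

**Proposition 5.1.** Let $M=\lceil\frac13\ln(N+1)\rceil$ and $0\le\varepsilon\le\delta^2/12$. Suppose that $\mathbb R^{n-1}$ contains the curve of Lemma 3.1, with $\varepsilon=0$, or a curve from Lemma 3.2. Then
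$$W(N,n)\ge cN^{-\gamma-3\varepsilon/\gamma}.$$

*Proof.* **The function and its gradients.** Put
$$\bar\delta=\sqrt{\delta^2-6\varepsilon},\qquad\bar\gamma=\sqrt{1-\bar\delta^2},\qquad\beta=\frac{\bar\delta}{1+\bar\gamma},\qquad\alpha=\frac{1-\bar\gamma}2=\frac{\beta\bar\delta}2.$$
Then $\gamma\le\bar\gamma\le\gamma+3\varepsilon/\gamma$. In $\mathbb R^n$ define
$$\nu(t)=\big(u(t),\sqrt\varepsilon\big),\qquad w(t)=\big(u(t)-(1-\varepsilon)\beta u'(t),\,-\sqrt\varepsilon\big).$$
By (3) or (5),
$$\langle\nu(s),w(t)\rangle\le(1-\varepsilon)e^{-\beta(s-t)},\quad\text{with equality when }s=t.\tag{16}$$

Let $B\ge1$ be a constant fixed below, and let $\sigma_0=2B/\gamma$. For $\sigma\in[\sigma_0,\sigma_0+N]$, evaluate the curves at $t=\frac{\bar\delta}2\ln(\sigma/\sigma_0)$. This is allowed because $t\le\frac12\ln(N+1)\le MT$. Set
$$G(\sigma)=\sigma^{-\alpha}w,\qquad Y(\sigma)=h\sigma^{-\alpha}\Big(\frac{2\bar\gamma\sigma}{1+\bar\gamma}-2B\Big)\nu,\qquad X(\sigma)=G(\sigma)+Y(\sigma).$$
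The coefficient of $\nu$ is nonnegative by the choice of $\sigma_0$.

Let $\mathcal K$ be the convex hull of $0$ and the curve $G$, and let $f=f_{\mathcal K}$. Since $\sigma^{-\alpha}=\sigma_0^{-\alpha}e^{-\beta t}$, (16) says that $G(\sigma)$ maximizes $\langle\nu,\cdot\rangle$ over $\mathcal K$. Hence $G(\sigma)$ is the projection of $X(\sigma)$ onto $\mathcal K$, that is,
$$\nabla f(X(\sigma))=G(\sigma).$$

**The relative error.** Primes on $u$ and $\nu$ denote derivatives in $t$. Differentiation in $\sigma$ gives
$$\frac{Y'(\sigma)}h=\sigma^{-\alpha}\Big[\bar\gamma(\nu+\beta\nu')-\frac{B\bar\delta}\sigma(\nu'-\beta\nu)\Big].$$
With $\kappa=(1-B/\sigma)\bar\delta\ge0$, this becomes
$$\sigma^\alpha\Big(\frac{Y'}h-G\Big)=\Big(\kappa(u'-\beta u)-\varepsilon\beta u',\ \ \sqrt\varepsilon\,\big[1+\bar\gamma+(1-\bar\gamma)B/\sigma\big]\Big).$$
The squared norm of this vector is at most $\kappa^2(1+\beta^2)+5\varepsilon$. Since $\|w\|^2\ge\max\{1,1+\beta^2-\varepsilon\}$, it is at most $(\kappa^2+6\varepsilon)\|w\|^2$. Also
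$$\kappa^2+6\varepsilon\le\delta^2-\bar\delta^2B/\sigma\le\delta^2\big(1-B/(2\sigma)\big).$$
Consequently,
$$\|Y'(\sigma)/h-G(\sigma)\|\le\delta\|G(\sigma)\|-\tfrac14\delta B\sigma^{-\alpha-1}.\tag{17}$$

Let $\sigma\ge\sigma_0+1$. On $[\sigma-1,\sigma]$, both $G$ and $Y'/h$ have Lipschitz constant at most an absolute multiple of $\sigma^{-\alpha-1}$. This uses only the Lipschitz bound for $u'$ and $1\le B\le\sigma_0$. Thus
$$\big\|X(\sigma)-X(\sigma-1)-Y'(\sigma)\big\|\le hC_1\sigma^{-\alpha-1},$$
where $C_1\ge1$ depends on $h$ but not on $B$. Choose $B=4C_1/\delta$. By (17), the points $x_k=X(\sigma_0+N-k)$ satisfy (1).

**The ratio.** We have $f_*=0$ and $\|\nabla f(x_N)\|^2\ge\sigma_0^{-2\alpha}\ge1/\sigma_0$. At $\sigma=\sigma_0+N$,
$$0<f(x_0)=\tfrac12\|G\|^2+\langle G,Y\rangle\le\tfrac32+h\sigma^{\bar\gamma}\le CN^{\bar\gamma}.\qquad\square$$

Taking $\varepsilon=0$ and $n=9M+1$ completes the proof of Theorem 2.1.

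## 6 The dimension needed for a slow run

Throughout this section, runs are numbered and normalized as in Section 4.

### 6.1 Fixed dimension

**Proposition 6.1.** With $m_n=(1+8/\rho)^n$, we have $W_{\rm dec}(N,n)\le36^{m_n}/(\rho N)$.

*Proof.* For $i\ge0$, let $k_i$ be the first index with $\|g_{k_i}\|\le6^{-i}$, if there is one. By (6), $\|g_{k_i}\|>6^{-i}/3$.

Take two such indices $k<l$. Then $\|g_k\|\ge2\|g_l\|$, and $\|g_j\|\ge\|g_l\|$ for all $j\le l$. Put $z=X_l-X_k$ and $\Phi=F_l-F_k>0$. From (6),
$$\|z\|\le2\sum_{k<j\le l}\|g_j\|\le\frac{2\Phi}{\rho\|g_l\|}.$$
Convexity gives $\langle g_k,z\rangle\le\Phi\le\langle g_l,z\rangle$, so
$$\Big\langle\frac{g_l}{\|g_l\|}-\frac{g_k}{\|g_k\|},\,z\Big\rangle\ge\frac\Phi{2\|g_l\|}.$$
The two unit vectors are therefore at least $\rho/4$ apart.

By comparing volumes, there are at most $m_n$ indices $k_i$. Hence $\|g_j\|\ge6^{-m_n}$ for every $j$, and (6) gives $F_N\ge\rho N36^{-m_n}$. $\square$

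### 6.2 From a slow run to nearly obtuse vectors

Measure the distance of a run from the worst case by
$$E=\ln\big(2+F_N/N^\gamma\big).$$
Since $F_N\ge cN^\gamma$, its decrease ratio satisfies
$$1/F_N\le CN^{-\gamma}e^{-E}.\tag{18}$$

**Proposition 6.2 (Stability).** Every run in $\mathbb R^n$ yields $m\ge c\ln N-CE$ unit vectors $u_1,\dots,u_m\in\mathbb R^n$, and vectors $a_1,\dots,a_m\in\mathbb R^n$, such that
$$\sum_i\|a_i\|^2\le CE,\qquad\langle u_i-a_i,u_l\rangle\le C2^{i-l}\quad(i<l).\tag{19}$$

*Proof.* If $N<2J$, take $m=0$. Otherwise (15) gives
$$\ln H_K\ge(1-\gamma)\ln N-CE,\qquad\ln(\Psi_J/\Psi_K)\le CE.$$

**Marked indices.** Let $H_*=\max\{H_J,4A\}\le C$. For $i\ge1$, let $j_i$ be the first index in $[J,K]$ with $H_{j_i}\ge(4p)^iH_*$. There are $m\ge c\ln N-CE$ such *marked* indices. Because $H_{j+1}\le pH_j$, they are strictly increasing and
$$H_{j_l}\ge4^{l-i}H_{j_i}\qquad(i<l).\tag{20}$$

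**Stretches.** Split $[J,K]$ from left to right into maximal intervals on which $\Psi$ stays at least half its value at the left end. There are at most $CE$ of these *stretches*.

Fix a stretch that contains a marked index. Let $I=[j',j'']$ be its part from the first marked index to its right end, and put $\psi=\Psi_{j'}$. On $I$,
$$H_j=\Psi_jV_j^{p-2}\ge H_{j'}/2\ge2A.$$
Since $V_j\ge1$, this gives $S_j\ge2AV_j$, and therefore
$$R_j^2\asymp S_j\asymp\psi V_j^p\qquad(j\in I).\tag{21}$$

For $j'\le j<j''$, (13) forces $(1+pt_j)/(1+t_j)^p\ge1/2$. Thus $t_j\le C$, so $V_{j+1}\asymp V_j$ and $R_{j+1}\asymp R_j$. Put $\omega_j=\mathcal E_j/R_j^2$. By (13),
$$\omega_j\le C(\Psi_j-\Psi_{j+1})/\psi,\qquad R_j^{-2}\le CD_j/V_j^2.$$
The first bound telescopes. The second lets us compare sums with integrals in the variable $V$, using (21). For $k\in I$, with sums over $k\le j<j''$, we obtain
$$\sum\omega_j\le C,\qquad\sum\frac1{R_j^2}\le\frac C{V_k},\qquad\sum\frac{V_j}{R_j^3}\le\frac C{R_k}.\tag{22}$$

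**Inversion.** Let $\hat Z_j=Z_j/R_j^2$. Then
$$R_{j+1}^2(\hat Z_j-\hat Z_{j+1})=(R_{j+1}^2-R_j^2)\hat Z_j-(Z_{j+1}-Z_j).$$
Insert (8) and (14), with $\zeta_j=e_j+2\gamma V_j\hat Z_j$. The multiples of $V_j\hat Z_j$ cancel. The right side becomes $h\gamma b_j+\xi_j$, where
$$\xi_j=h\big(2\langle Z_j,e_j\rangle\hat Z_j-e_j\big)+O(s_j+D_j)\hat Z_j,\qquad\|\xi_j\|\le C\big(\sqrt{V_j\omega_j}+R_j\omega_j\big).$$
For a marked index $k=j_i\in I$, define
$$u_i=\frac{Z_k}{R_k},\qquad a_i=R_k\Big(\hat Z_{j''}+\sum_{k\le j<j''}\frac{\xi_j}{R_{j+1}^2}\Big).$$
Telescoping gives
$$u_i-a_i=h\gamma R_k\sum_{k\le j<j''}\frac{b_j}{R_{j+1}^2}.\tag{23}$$

**The size of $a_i$.** Put $\Omega_k=\sum_{k\le j<j''}\omega_jR_k/R_j$. By (21) and (22), $\Omega_k\le C$. Cauchy–Schwarz and (22) give
$$\Big(R_k\sum\frac{\sqrt{V_j\omega_j}}{R_j^2}\Big)^2\le\Omega_k\,R_k\sum\frac{V_j}{R_j^3}\le C\Omega_k.$$
Hence $\|a_i\|^2\le C(R_k/R_{j''}+\Omega_k)$.

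By (20), the number $\sqrt{S_k}=V_k\sqrt{H_k}$ at least doubles from one marked index to the next. So for $j\in I$, the sum of $R_k$ over marked $k\le j$ in $I$ is at most $CR_j$. Exchanging the order of summation, the sum of $\|a_i\|^2$ over this stretch is at most $C(1+\sum\omega_j)\le C$. Summing over stretches proves the first part of (19). It also shows that $\|a_i\|\le C$ for every $i$.

**The inner products.** Let $i<l$, $k=j_i$ and $k'=j_l$. The index $k'$ may lie in a later stretch. Take the inner product of (23) with $u_l$. By (11) and (22), the terms with $j<k'$ contribute at most
$$C\frac{R_k}{R_{k'}}\sum_{k\le j<j''}\frac{s_j+V_{k'}}{R_j^2}\le C\frac{R_kV_{k'}}{R_{k'}V_k}\le C\sqrt{\frac{H_k}{H_{k'}}}\le C2^{i-l}.$$
If $k'<j''$, the remaining terms of (23) sum to $(R_k/R_{k'})(u_l-a_l)$. This vector also has norm at most $C2^{i-l}$. $\square$

### 6.3 Two packing bounds

The constraints (19) are one-sided and hold only for $i<l$, so the classical packing arguments need adapting. The first lemma uses the trace of a cube, as in Rosenfeld's work on almost orthogonal lines [10]. Balla has applied the same idea to spherical codes.

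**Lemma 6.3.** Let $u_1,\dots,u_m\in\mathbb R^n$ be unit vectors with $\langle u_i-a_i,u_l\rangle\le\Lambda2^{i-l}$ for $i<l$, where $\Lambda\ge0$. Put $\Sigma=\sum_i\|a_i\|^2$. Then
$$mn^{-2/3}\le6(1+2\Lambda)m^{1/3}+18\Sigma.$$

*Proof.* Let $\mathsf G$ be the Gram matrix of the $u_i$, let $\mathsf P$ be its entrywise positive part, and put $\mathsf Q=\mathsf P-\mathsf G$. Write $\|\cdot\|_3$ for the Schatten $3$-norm.

The entries of $\mathsf Q$ are nonnegative, so $\operatorname{tr}\mathsf Q^3\ge0$. Its positive eigenvalues therefore supply at least half of $\|\mathsf Q\|_3^3$. Since $\mathsf Q\preceq\mathsf P$, monotonicity of eigenvalues gives $\|\mathsf Q\|_3^3\le2\|\mathsf P\|_3^3$. Hence $x:=\|\mathsf G\|_3\le3\|\mathsf P\|_3$.

Split $\mathsf P=\mathsf P_0+\mathsf P_1$ into symmetric matrices with nonnegative entries. Here $\mathsf P_0$ has unit diagonal and off-diagonal entries at most $\Lambda2^{-|i-l|}$, while $(\mathsf P_1)_{il}\le|\langle a_i,u_l\rangle|$ for $i<l$. The operator norm of $\mathsf P_0$ is at most $1+2\Lambda$. Since $\sum_l\langle a_i,u_l\rangle^2\le x\|a_i\|^2$, the Frobenius norm of $\mathsf P_1$ is at most $\sqrt{2x\Sigma}$. Thus
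$$x\le3(1+2\Lambda)m^{1/3}+3\sqrt{2x\Sigma}\le3(1+2\Lambda)m^{1/3}+x/2+9\Sigma.$$
Finally, $\mathsf G$ has trace $m$ and rank at most $n$, so Hölder's inequality gives $m\le n^{2/3}x$. $\square$

The second lemma combines the tensor-power method of Welch [11] and Alon [12] with the partial-sum argument familiar from the perceptron bound.

**Lemma 6.4.** Let $1\le q\le n$ be an integer and $\eta=\frac1{100}\sqrt{q/n}$. Let $u_1,\dots,u_m\in\mathbb R^n$ be unit vectors with $\langle u_i-a_i,u_l\rangle\le\eta$ for $i<l$, where $\|a_i\|^2\le\eta$. Then
$$m\le120\,(24n/q)^{q+1/2}.$$

*Proof.* Put $k=2q+1$, $\hat u_i=(u_i,\sqrt\eta)$ and $\hat a_i=(a_i,2\sqrt\eta)$. Then $\|\hat u_i\|^2\le2$ and $\|\hat a_i\|^2\le5\eta$. Also $\langle\hat u_i,\hat u_l\rangle\le\langle\hat a_i,\hat u_l\rangle$ for $i<l$.

Let $U_i=\sum_{l\ge i}\hat u_l^{\otimes k}$ and $U=\max_i\|U_i\|$. Odd powers preserve order, so
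$$\|U_i\|^2-\|U_{i+1}\|^2\le2^k+2\langle\hat a_i^{\otimes k},U_{i+1}\rangle\le2^k+2(5\eta)^{k/2}U.$$
Summing gives $U^2\le m2^k+2m(5\eta)^{k/2}U$, and hence
$$U^2\le2^{k+1}m+4m^2(5\eta)^k.$$

For a lower bound, note that every sum $\sum_{i,l}\langle u_i,u_l\rangle^j$ is nonnegative. The positive semidefinite matrix $(\langle u_i,u_l\rangle^q)$ has trace $m$ and rank at most $\binom{n+q-1}q\le(6n/q)^q$. Therefore
$$U^2\ge\sum_{i,l}\big(\eta+\langle u_i,u_l\rangle\big)^k\ge\eta\sum_{i,l}\langle u_i,u_l\rangle^{2q}\ge\eta m^2(6n/q)^{-q}.$$
Comparing the two bounds gives
$$1\le\frac{4(24n/q)^q}{\eta m}+20\Big(\frac6{400}\Big)^q.$$
The last term is at most $0.3$, and the claim follows. $\square$

### 6.4 Proof of Theorem 2.2

Since $W\le W_{\rm dec}$, we prove the upper bounds for $W_{\rm dec}$ and the lower bounds for $W$.

**Part (a).** By (18), it suffices to show that $E\ge cn^{-2/3}\ln N$. This is clear if $E\ge c_1\ln N$ for a small constant $c_1$. Otherwise Proposition 6.2 gives $m\ge c\ln N$. When $n/\ln N$ is small enough, the term in $m^{1/3}$ in Lemma 6.3 is at most half the left side. Hence $CE\ge\Sigma\ge mn^{-2/3}/36$.

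**Upper bounds in (b) and (c).** Let $q$ and $\eta$ be as in Lemma 6.4. Suppose that $E\le c_1\sqrt{q/n}\,\ln N$, with $c_1$ small. Then Proposition 6.2 gives $m\ge c\ln N$ and $\sum\|a_i\|^2\le\eta m/2$. At least half of the indices satisfy $\|a_i\|^2\le\eta$. Keeping every $\lceil\log_2(C/\eta)\rceil$-th of them produces a family to which Lemma 6.4 applies. Thus
$$\ln N\le C\,(24n/q)^{q+1/2}\ln(24n/q).\tag{24}$$
Whenever (24) fails, (18) therefore gives
$$W_{\rm dec}(N,n)\le CN^{-\gamma-c_1\sqrt{q/n}}.$$

In (b), inequality (24) fails for $q=1$ and large $N$, because $3a/2<1$. Constant factors can be absorbed into the exponent, since $n^{-1/2}\ln N\to\infty$.

In (c), we may assume $n/\ell\ge e$. Put $q_*=c_0\ell/\ln(n/\ell)$ and $q=\max\{1,\lfloor q_*\rfloor\}$, so that $q\ge q_*/2$. If $q=1$, then (24) fails for large $N$ because $n\le\sqrt{\ln N}$. Otherwise the logarithm of its right side is at most
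$$C+2q_*\ln(24n/q_*)\le C+2c_0\big(2+\ln(24/c_0)\big)\ell.$$
For a small absolute constant $c_0$ and large $N$, this is less than $\ell$. So (24) fails again.

**Lower bounds in (b) and (c).** Put $n_0=\lfloor(n-1)/54\rfloor$. By Lemma 3.2 and Proposition 5.1, it is enough to supply $M\le\ln N$ almost orthogonal unit vectors in $\mathbb R^{n_0}$.

For (c), take independent random sign vectors divided by $\sqrt{n_0}$. By Hoeffding's inequality, a given inner product exceeds $\mu$ in absolute value with probability at most $2e^{-n_0\mu^2/2}$. A union bound shows that $\mu=2\sqrt{\ell/n_0}$ is achievable for all pairs. Then $\varepsilon=18\mu\le C\sqrt{\ell/n}$, and $\varepsilon\le\delta^2/12$ when $n\ge C\ell$.

For (b), we use graphs of polynomials, as in [13]. Choose a prime $P\in[\sqrt{n_0}/2,\sqrt{n_0}]$ and let $D=\lceil2/a\rceil$. To each polynomial of degree at most $D$ over $\mathbb F_P$, assign the normalized indicator vector of its graph in $\mathbb F_P^2$. For large $N$ this gives $P^{D+1}\ge M$ unit vectors. Two distinct graphs share at most $D$ points, so we may take $\varepsilon=18D/P=O_a(n^{-1/2})$.

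**Part (d).** The upper bound is Proposition 6.1. Exact steps on $f_{[-1,1]}$ from $x_0=Nh+1$ give $W(N,1)\ge1/(Nh+\frac12)$.

For the last claim, take $N=\lfloor\exp(e^{c_2n})\rfloor$. If $c_2$ is small and $n$ is large, the lower bound in (c) applies with $C\sqrt{\ell/n}\le(1-\gamma)/2$. Hence $N\,W(N,n)\ge cN^{(1-\gamma)/2}\ge\exp(e^{cn})$. $\square$

## 7 Conclusion

For every stable constant stepsize, the two ratios of [1] have worst-case order $N^{-\sqrt{1-\delta^2}}$ after $N$ steps. Two dimensions suffice for one step. For $N$ steps, attaining this order requires dimension $\Theta(\ln N)$, and attaining its exponent requires only that the dimension grow faster than $\ln\ln N$.

We have not determined the leading constants. For dimensions between about $(\ln N)^{2/3}$ and $\ln N$, the correction to the exponent is bounded but not identified. The two sides of Theorem 2.2(c) also differ by a factor $\sqrt{\ln(n/\ell)}$ in that correction. The same factor separates the random construction of almost orthogonal vectors from the bound in [12].

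## 8 Disclosure

This paper was written by an AI system. The proofs use no numerical computation. They have not been checked by computer algebra, by a proof assistant, or by a referee.
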